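\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Img}{\mathrm{Im}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Leb}{\mathfrak{L}}
\newcommand{\Tc}{T_{\mathrm{calib}}}
\newcommand{\MM}{\mathsf{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
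\newcommand{\nS}[1]{\lVert #1\rVert_\Sigma}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}

\title{Conformal Prediction for Large Hierarchies:\\
Component-wise Efficiency from Logarithmically Many Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal intervals for hierarchical data can be built around forecasts that were first projected onto the coherent subspace. For elliptical residuals, the minimum-trace projection is known to lengthen none of the $m$ intervals. That projection depends on the unknown covariance matrix, and its plug-in version needs more residual vectors than there are aggregation constraints. We show that the covariance matrix need not be estimated. For every tree-like hierarchy and every correlation structure, a single projection learned from $T$ residual vectors makes each interval at most $1+O(\log m/T)$ times as long as the unreconciled one, in mean square. No learning rule has a better rate. The projection can also be made to match, at each node, the best of $K$ given methods, at the cost of replacing $m$ by $mK$. The underlying statement on variances holds for all distributions of bounded kurtosis. We extend the results to crossed and temporal hierarchies and, in a weaker form, to arbitrary linear constraints.
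\end{abstract}

\section{Introduction}

This article determines how much data is needed to make forecasts coherent without degrading the prediction interval of any node.

\subsection{Motivation}

The nodes of a hierarchy usually matter to different people. A regional operator will not accept a much longer interval because the national one became shorter. \citet{principato2024} formalized this node-by-node viewpoint for split conformal prediction [SCP] and proved two efficiency results for elliptical residuals.

The first result concerns a weighted least-squares projection, which reduces one weighted \emph{sum} of squared lengths. It needs no data, but it protects no individual node. The second concerns the minimum-trace [MinT] projection, which protects \emph{every} node. It is an oracle result, because it uses the true covariance matrix $\Sigma$ of the residuals. In their experiments, MinT with an estimated $\Sigma$ was unreliable on the largest hierarchies, and they recommend a diagonal substitute.

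One would like the second guarantee from a procedure that can be run. The relevant regime has thousands of nodes and far fewer past residual vectors, so that $\Sigma$ cannot be estimated without structural assumptions. We show that the guarantee remains attainable in this regime.

\subsection{Related work}

\paragraph{Forecast reconciliation.}
The reduction of a weighted total error by a projection is studied by \citet{vanerven2015} and \citet{panagiotelis2021}. MinT is due to \citet{wickramasuriya2019}; its node-wise optimality for known $\Sigma$ is discussed by \citet{wickramasuriya2021}. Responses to the estimation of $\Sigma$ include diagonal weights \citep{hyndman2016}, shrinkage \citep{wickramasuriya2019}, Bayesian modeling \citep{carrara2025} and robust optimization \citep{aikawa2025}. We know of no earlier guarantee for all nodes and all correlation structures that uses fewer residual vectors than there are constraints.

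\paragraph{Aggregation of predictors.}
For a single series, matching the best of $K$ predictors costs an excess squared error of order $\log K/T$ \citep{tsybakov2003}. Averaged exponential weights with a second-order correction attain this rate with high probability \citep{wintenberger2017}. Our outer loop belongs to this family, with a robust update in the style of \citet{catoni2012}. Aggregating separately at each node would not solve our problem, since the result would not be coherent.

\paragraph{Electrical flows.}
\citet{christiano2011} average reweighted least-squares solutions to control all coordinates at once. \citet{schild2018} bound the entrywise absolute values of the associated projections on graphs, and \citet{goranci2024} combine these two ideas to build oblivious routings. Our inner loop is inspired by their construction.

\subsection{Contributions and challenges}

\paragraph{Main contributions.}
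\begin{itemize}
\item \textbf{Component-wise efficiency without the covariance matrix.} On a tree with $m$ nodes, $O(\log m/\eps)$ residual vectors suffice to learn one projection that inflates no mean squared length by more than a factor $1+\eps$ (Theorem~\ref{th:main}). The bound does not depend on the depth, the degrees, or the conditioning of $\Sigma$.
\item \textbf{Node-wise gains can be made coherent.} The benchmark at each node may be the best of $K$ methods, coherent or not. This also yields oracle inequalities that range from the base forecasts to MinT (Corollary~\ref{cor:sparse}).
\item \textbf{Optimality.} Order $\log m/\eps$ residual vectors are necessary on every large tree without repeated nodes, even for Gaussian residuals (Theorem~\ref{th:lower}).
\item \textbf{Beyond trees.} Polylogarithmic sample sizes suffice for two crossed hierarchies and for temporal hierarchies. For arbitrary linear constraints, logarithmic sample sizes protect each given node with high probability (Theorem~\ref{th:general}).
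\end{itemize}

\paragraph{Technical challenges.}
The output has to be a \emph{linear} map, because linearity is what turns a bound on variances into a bound on lengths. A linear map cannot clip its corrections, and a weighted projection may place a very large correction on a node of small weight. We must detect this with a sample much smaller than the dimension. We show that on a tree the rows of every weighted projection have bounded $\ell_1$--norms on average. Their variances can then be tested through sparse approximations.

\subsection{Outline}

Section~\ref{sec:setting} gives the setting and the algorithm. Section~\ref{sec:results} states the results and sketches the main proof, and Section~\ref{sec:discussion} lists limitations. Complete proofs are in the appendices.

\textbf{Notation.} We write $[m]=\{1,\dots,m\}$, $(e_i)$ for the canonical basis, and $\one$ for the vector of ones. We let $\langle u,v\rangle_\Sigma=u^\top\Sigma v$, with seminorm $\nS{u}$, and $|u|_1=\sum_i|u_i|$. For a matrix $A$, we denote by $|A|$ its entrywise absolute value and by $\op{A}$ its spectral norm. The constants $c_0,c_1,\dots$ are absolute.

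\section{Objectives and methodology}\label{sec:setting}

\textbf{Setting.} We use the framework of \citet{principato2024}. Observations $y\in\R^m$ lie in the coherent subspace $\Img(H)$ of a known $m\times n$ structural matrix
\[
H=\begin{bmatrix}\Id_n\\ H_{\mathrm{sub}}\end{bmatrix},\qquad 2\le n<m,
\]
which has no null row. A \emph{projection} is a matrix $P$ with $\Img(P)\subseteq\Img(H)$ and $PH=H$. An average of projections is a projection. Positive weights $w\in\R^m$ define the weighted projection
\[
P_w=H\bigl(H^\top\diag(w)H\bigr)^{-1}H^\top\diag(w).
\]

\begin{definition}
A family of sets is laminar if any two members are nested or disjoint. The matrix $H$ is \emph{tree-like} if its rows are the indicator vectors of a laminar family of subsets of $[n]$.
\end{definition}

The pairs $(x_t,y_t)$ are split into a training set, an estimation set of size $T$, and a calibration set of size $\Tc$. The training set yields a regressor $\wh\mu$, with residuals $\wh s_t=y_t-\wh\mu(x_t)$. All statements are conditional on the training set.

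Let $G$ be a matrix with $GH=H$. The forecast $G\wh\mu$ has residuals $G\wh s_t$. Let $s^G_{(1),i}\le\dots\le s^G_{(\Tc),i}$ be their ordered $i$--th components on the calibration set. For $2/(\Tc+1)\le\alpha<1$, component-wise SCP with signed scores returns
\[
C_i^G(x)=\bigl(G\wh\mu(x)\bigr)_i+
\Bigl[\,s^G_{(\lfloor(\Tc+1)\alpha/2\rfloor),i}\,,\ s^G_{(\lceil(\Tc+1)(1-\alpha/2)\rceil),i}\,\Bigr].
\]
The length $\Leb(C_i^G)$ does not depend on $x$. Plain SCP corresponds to $G=\Id_m$, and the oracle to the MinT projection $H(H^\top\Sigma^{-1}H)^{-1}H^\top\Sigma^{-1}$.

\begin{assumption}\label{as:iid}
The residuals of the estimation set, the calibration set and the test point are i.i.d.
\end{assumption}

Under this assumption, each $C_i^G$ has coverage at least $1-\alpha$ whenever $G$ is computed from the training set and the estimation residuals \citep[Theorem~2]{principato2024}. This applies to all procedures below, so we only study lengths.

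\subsection{Objective: efficiency at every node}

\begin{assumption}\label{as:mom}
The residuals have a positive definite covariance matrix $\Sigma$. For a known $\kappa\ge3$ and all $u\in\R^m$,
\[
\E\bigl[\bigl(u^\top(\wh s-\E\wh s)\bigr)^4\bigr]\le\kappa\,\nS{u}^4 .
\]
\end{assumption}

\begin{assumption}\label{as:ell}
The residuals are elliptical: they are an affine image of a rotation-invariant random vector.
\end{assumption}

For an elliptical law, $\kappa$ is any bound on the common kurtosis of the marginals, and $\kappa=3$ covers all Gaussian laws. We write $\var_i(G)=(G\Sigma G^\top)_{ii}$. Ellipticity enters our upper bounds only through the following fact, which comes from the proof of Theorem~3 in \citet{principato2024}.

\begin{lemma}\label{lm:length}
Under Assumptions~\ref{as:iid}--\ref{as:ell}, there is a random variable $L_\alpha$ such that, for every $i$ and every fixed $G$ with $GH=H$, the length $\Leb(C_i^G)$ has the law of $\sqrt{\var_i(G)}\,L_\alpha$.
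\end{lemma}

\begin{proof}
By rotation invariance, $u^\top(\wh s-\E\wh s)$ has the law of $\nS{u}\zeta$, where the law of $\zeta$ does not depend on $u$. A difference of two order statistics is invariant under translation and proportional to the scale.
\end{proof}

We therefore seek a projection $\wh P$ with $\var_i(\wh P)\le(1+\eps)\Sigma_{ii}$ for all $i$. The two usual data-based choices do not provide one from a small sample.

\begin{example}[Diagonal weights]
Take $n$ leaves and their total. Let the leaf residuals be $(g+u_i)/\sqrt2$, with $g,u_1,\dots,u_n$ independent standard Gaussians. Let the residual of the total be independent of them, with variance $n$. With the exact weights $w_i=1/\Sigma_{ii}$, the reconciled residual of the total is $(\wh s_m+\sum_{i\le n}\wh s_i)/2$. Hence $\var_m(P_w)/\Sigma_{mm}=(n+3)/8$, which is unbounded.
\end{example}

\begin{example}[Plug-in MinT]\label{ex:mint}
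Let $A$ be an $(m-n)\times m$ matrix with kernel $\Img(H)$. MinT equals $\Id_m-\Sigma A^\top(A\Sigma A^\top)^{-1}A$ \citep{wickramasuriya2019}. Its plug-in version thus regresses each residual on the $m-n$ incoherences $A\wh s$. For Gaussian residuals and $T>m-n+2$, the classical formula for least-squares prediction gives an expected variance of $(T-2)/(T-m+n-2)$ times the oracle one. At a node that MinT leaves unchanged, this inflation is a net loss.
\end{example}

\subsection{Methodology: averaging reweighted projections}

The algorithm reads residuals one at a time, raises the weights of the nodes that its current projection hurts, and returns the average of the projections it used.

\textbf{Batches.} Let $N=\lfloor T/6\rfloor$. From $3N$ disjoint pairs of estimation residuals we form the differences $\xi=(\wh s-\wh s\,')/\sqrt2$, and we split them into three batches of size $N$. In batch $j\in\{1,2\}$, we form $B=\lfloor N/\lceil16\kappa\rceil\rfloor$ disjoint blocks of size $\lceil16\kappa\rceil$. We let $\MM_j(u)$ be the median of the $B$ block averages of $(u^\top\xi)^2$.

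\textbf{A variance proxy.} For a confidence parameter $\delta\in(0,1)$, let $\ell=\log(8m/\delta)$ and $p=\lfloor B/(8\ell)\rfloor$. For $u\neq0$, draw i.i.d.\ indices $J_1,\dots,J_p$, equal to $j$ with probability $|u_j|/|u|_1$, and set
\begin{equation}\label{eq:F}
u^\circ=\frac{|u|_1}{p}\sum_{l=1}^p\mathrm{sign}(u_{J_l})\,e_{J_l},
\qquad F(u)=\frac23\,\E^\circ\bigl[\MM_2(u^\circ)\bigr].
\end{equation}
Here $\E^\circ$ is the expectation over the indices only, and $F(0)=0$. The vector $u^\circ$ is Maurey's sparse approximation of $u$ \citep{pisier1981}.

\textbf{Update function.} We let $\phi(x)=1+x$ for $x\ge0$ and $\phi(x)=1/(1-x)$ for $x\le0$.

Algorithm~\ref{alg:main} works with the correction matrices $Q=\Id_m-P$. It calls Algorithm~\ref{alg:balance}, which adds weight to the nodes whose corrections look large according to $F$.

\begin{algorithm}[ht]
\caption{Learning a projection}\label{alg:main}
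\begin{algorithmic}[1]
\REQUIRE $H$; three batches of differences; $\kappa$; $\delta$; step size $\eta=1/(168\kappa)$
\STATE Let $D$ be diagonal with $D_{ii}=\bigl(2\MM_1(e_i)\bigr)^{-1/2}$ (if some $\MM_1(e_i)=0$, return $P_{\one}$)
\STATE Replace $H$ by $DH$ and every $\xi$ by $D\xi$; define $F$ by \eqref{eq:F}; set $W_0=\one$
\FOR{each difference $\xi_t$ of batch 3, $t=1,\dots,N$}
\STATE $w_t=W_{t-1}/|W_{t-1}|_1$, \quad $Q_t=\textsc{Balance}(w_t)$, \quad $z_t=Q_t\xi_t$
\STATE $W_{t,i}=W_{t-1,i}\;\phi\bigl(\eta\,(\tfrac32z_{t,i}^2-2z_{t,i}\xi_{t,i})\bigr)$ for all $i\in[m]$
\ENDFOR
\STATE \textbf{return} $\wh P=D^{-1}\bigl(\Id_m-\frac1N\sum_{t}Q_t\bigr)D$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Balance}(w)$}\label{alg:balance}
\begin{algorithmic}[1]
\STATE Set $\Gamma=3pm^2$, \ $\gamma=1/(4p\Gamma^2)$, \ $R=\lceil32p^2\Gamma^2\log(m+1)\rceil$, \ and $S=0\in\R^m$
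\FOR{$r=1,\dots,R$}
\STATE $\lambda^r_i=e^{\gamma S_i}\big/\bigl(1+\sum_je^{\gamma S_j}\bigr)$, \quad $v^r=w+\lambda^r+\one/(pm)$
\STATE Let $Q^r=\Id_m-P_{v^r}$, with rows $q^r_i$; set $g^r_i=\bigl(F(q_i^r)-1\bigr)/2$ and $S\leftarrow S+g^r$
\ENDFOR
\STATE \textbf{return} $\frac1R\sum_rQ^r$
\end{algorithmic}
\end{algorithm}

\textbf{Several benchmarks.} Let $G_1,\dots,G_K$ be matrices with $G_kH=H$, determined by the training set. Stack them vertically into an $mK\times m$ matrix $\mathbf G$, as in coherent forecast combination \citep{girolimetto2024}. Then $\mathbf H=\mathbf GH$ consists of $K$ copies of $H$. We run Algorithm~\ref{alg:main} with $\mathbf H$ and the vectors $\mathbf G\xi$ to get a matrix $\mathbf P$, and we let $\wh P$ be the first $m$ rows of $\mathbf{PG}$.

\section{Analysis of the learned projection}\label{sec:results}

\subsection{A structural constant}

The hierarchy enters the upper bound through one quantity.

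\begin{definition}
For positive weights $w$, let $\Pi_w=\diag(w)^{1/2}P_w\,\diag(w)^{-1/2}$, which is the Euclidean projection onto $\Img(\diag(w)^{1/2}H)$. The \emph{localization constant} of $H$ is
\[
\Lambda(H)=\sup_{w}\ \op{\,|\Pi_w|\,}.
\]
\end{definition}

\begin{proposition}\label{pr:loc}
We always have $1\le\Lambda(H)\le\min\{\sqrt n,\,1+\sqrt{m-n}\}$. In addition:
\begin{enumerate}
\item[(i)] $\Lambda(H)\le8$ if $H$ is tree-like;
\item[(ii)] $\Lambda(H)\le c_0\log^2m$ if the rows of $H_{\mathrm{sub}}$ are the indicators of a union of two laminar families, or if they are indicators of intervals of $[n]$.
\end{enumerate}
\end{proposition}

Part~(ii) covers two-way tables with their margins, a tree crossed with a flat grouping, and temporal hierarchies. It follows from \citet{schild2018}. We prove part~(i) directly; see Appendix~\ref{app:loc}.

\subsection{Efficiency results: all nodes simultaneously}

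\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:iid} and~\ref{as:mom} hold, let $\delta\in(0,1)$, and suppose that
\[
\eps:=c_1\,\kappa\,\Lambda(H)^2\,\frac{\log(mK/\delta)}{T}\le1 .
\]
Then $\wh P$ is a projection and, with probability at least $1-\delta$ over the estimation set,
\[
\forall i\in[m],\qquad \var_i(\wh P)\le(1+\eps)\min_{k\in[K]}\var_i(G_k).
\]
If Assumption~\ref{as:ell} also holds, then on the same event, for all $\alpha$ and $\Tc$,
\[
\forall i\in[m],\qquad
\E\bigl[\Leb(C_i^{\wh P})^2\,\big|\,\wh P\bigr]\le(1+\eps)\min_{k\in[K]}\E\bigl[\Leb(C_i^{G_k})^2\bigr].
\]
In particular, $\eps\le64c_1\kappa\log(mK/\delta)/T$ for every tree-like hierarchy.
\end{theorem}

For $K=1$ and $G_1=\Id_m$, this is the node-wise conclusion of \citet[Corollary~1]{principato2024}, up to the factor $1+\eps$, without knowledge of $\Sigma$. Adding $G_2=P_w$ also retains the total gain of their weighted projection. More generally, one projection matches at each node the best of all five methods compared in their experiments, even if the best method changes from node to node.

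\emph{Sketch of proof.} By Pythagoras' theorem, $P_w$ reduces the $w$--weighted sum of variances by the weighted variance of its corrections. Multiplicative reweighting converts this statement about averages into one about each node. Its sampling fluctuations are also proportional to the variances of the corrections, so the Pythagorean gain absorbs them. This gives the rate $1/T$ rather than $1/\sqrt T$, provided that each correction has a bounded variance. Algorithm~\ref{alg:balance} enforces that bound by means of $F$. The proxy $F$ is accurate up to constant factors and an additive error $|u|_1^2/p$, where $p$ is of order $T/(\kappa\log m)$. On the rows of a weighted projection, this error is $O(\Lambda(H)^2/p)$ on average. The full proof is in Appendix~\ref{app:main}.

\medskip
Since $K$ enters through its logarithm, the list of benchmarks can be very long. With $A$ as in Example~\ref{ex:mint}, let $V_i(r)$ be the smallest variance of $\wh s_i-\beta^\top A\wh s$ over the vectors $\beta$ with at most $r$ non-zero entries. Then $V_i(0)=\Sigma_{ii}$, and $V_i(m-n)$ is the variance of the MinT oracle.

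\begin{corollary}\label{cor:sparse}
Let $H$ be tree-like, let the residuals be i.i.d.\ Gaussian with positive definite covariance, and let $1\le r\le m-n$. Suppose that $\eps:=c_2\bigl(r\log(em/r)+\log(m/\delta)\bigr)/T\le1$. Then one can learn a projection $\wh P$ such that, with probability at least $1-\delta$,
\[
\forall i\in[m],\qquad\var_i(\wh P)\le(1+\eps)\,V_i(r).
\]
\end{corollary}

Each node thus gets the benefit of its own best $r$ constraints, although these node-wise choices are in general incoherent.

\begin{remark}[Role of ellipticity]
Some assumption on the shape of the law is needed for the statement on lengths. Take $y_3=y_1+y_2$ and independent residuals, each distributed as $\mathcal N(0,1)$ with probability $\pi$ and as $\mathcal N(0,\sigma^2)$ otherwise, where $\pi<\alpha<2\pi-\pi^2$. Every projection has the form $\wh s\mapsto\wh s-(\wh s_1+\wh s_2-\wh s_3)\,a$ with $a_1+a_2-a_3=1$, so that some $|a_i|\ge1/3$. Given the mixture labels, the reconciled residual of this node is a centered Gaussian, whose variance is at least $1/9$ with probability at least $2\pi-\pi^2>\alpha$. As $\sigma\to0$, the length of its population interval stays bounded below, while the plain population intervals shrink to points.
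\end{remark}

\subsection{Optimality of the rate}

\begin{theorem}\label{th:lower}
Let $H$ have $n\ge c_3$ columns and a row of ones, and let $T\ge1$. Consider any rule, possibly randomized, that maps $T$ i.i.d.\ residual vectors to a projection $\wh P$. There is a centered Gaussian law with positive definite covariance $\Sigma$ under which, with probability at least $1/2$,
\[
\max_{i\in[m]}\frac{\var_i(\wh P)}{\Sigma_{ii}}>1+\frac1{256}\min\Bigl\{1,\frac{\log n}{T}\Bigr\}.
\]
\end{theorem}

By Lemma~\ref{lm:length}, the same bound holds for mean squared lengths. A tree with a total and no repeated node has $m<2n$. For every large tree of this kind, with $\kappa$ and $\delta<1/2$ fixed and $\eps<1/256$, the required number of residual vectors is therefore $\Theta(\log m/\eps)$. The proof is in Appendix~\ref{app:lower}.

\subsection{Efficiency results: arbitrary structural matrices}

The dependence on $\Lambda(H)$ disappears if the probability is taken node by node, as it is for coverage.

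\begin{theorem}\label{th:general}
Let $H$ be arbitrary, let Assumptions~\ref{as:iid} and~\ref{as:mom} hold, and let $\eps,\delta\in(0,1)$. If
$T\ge c_4\,\kappa\,\eps^{-3}\delta^{-2}\log(m/\delta)$,
then a randomized variant of Algorithm~\ref{alg:main} returns a projection $\wh P$ such that
\[
\forall i\in[m],\qquad\mathbb P\bigl(\var_i(\wh P)\le(1+\eps)^2\,\Sigma_{ii}\bigr)\ge1-\delta .
\]
Under Assumption~\ref{as:ell}, the same comparison holds between the mean squared lengths of $C_i^{\wh P}$, given $\wh P$, and of the plain intervals.
\end{theorem}

The variant is described and analyzed in Appendix~\ref{app:general}.

\section{Discussion and future work}\label{sec:discussion}

On a tree, protecting every node requires only logarithmically many residual vectors, and gains obtained separately at each node can be made coherent at a cost of order $\log m/T$.

The results have several limitations. For arbitrary $H$, we do not know whether a polylogarithmic sample can protect all nodes on a single event. We assume a known bound on the kurtosis, whereas the oracle result needs only two moments. The constants and iteration counts are large, $F$ is treated as an exact expectation, and we report no experiments: the algorithm establishes the rate and would need tuning to be practical. Finally, the residuals are i.i.d. Since the outer loop is sequential, it may be a useful starting point for hierarchical time series.

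\appendix
\section*{Appendices}

Appendix~\ref{app:main} proves Theorem~\ref{th:main} and Corollary~\ref{cor:sparse}. Appendix~\ref{app:loc} bounds the localization constant. Appendices~\ref{app:lower} and~\ref{app:general} prove Theorems~\ref{th:lower} and~\ref{th:general}.

\section{Proof of the efficiency results (Theorem~\ref{th:main} and Corollary~\ref{cor:sparse})}\label{app:main}

The differences $\xi$ are i.i.d., with second-moment matrix $\Sigma$ and kurtosis at most $(\kappa+3)/2\le\kappa$ in every direction. The analysis of Algorithm~\ref{alg:main} uses only that
\begin{equation}\label{eq:mom}
\E[\xi\xi^\top]=\Sigma,\qquad\min_i\Sigma_{ii}>0,\qquad\E\bigl[(u^\top\xi)^4\bigr]\le\kappa\nS{u}^4\quad\text{for all }u .
\end{equation}
In particular, $\Sigma$ may be singular. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\E\bigl[(u^\top\xi)^2(v^\top\xi)^2\bigr]\le\kappa\nS{u}^2\nS{v}^2 .
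\end{equation}
We write $\Lambda=\Lambda(H)$ and assume that $p\ge1$.

\subsection{Scales and variance proxy}\label{app:proxy}

Fix $u$. By Chebyshev's inequality, a block average of $(u^\top\xi)^2$ lies between $\frac12\nS u^2$ and $\frac32\nS u^2$ with probability at least $3/4$. By Hoeffding's inequality,
\begin{equation}\label{eq:mom2}
\tfrac12\nS u^2\le\MM_j(u)\le\tfrac32\nS u^2
\end{equation}
fails with probability at most $e^{-B/8}\le(\delta/(8m))^p$.

With probability at least $1-\delta/8$, \eqref{eq:mom2} holds for $j=1$ and all $u=e_i$. We condition on such a first batch and work in the rescaled coordinates of line~2, where
\begin{equation}\label{eq:scale}
1/3\le\Sigma_{ii}\le1\qquad\text{for all }i .
\end{equation}
Rescaling preserves \eqref{eq:mom} and $\Lambda$. If $P$ is a projection onto $\Img(DH)$, then $D^{-1}PD$ is a projection onto $\Img(H)$, with the same ratios $\var_i/\Sigma_{ii}$.

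\begin{lemma}\label{lm:proxy}
With probability at least $1-\delta/4$ over the second batch,
\begin{equation}\label{eq:proxy}
\forall u\in\R^m,\qquad\tfrac13\nS u^2\le F(u)\le\nS u^2+|u|_1^2/p .
\end{equation}
\end{lemma}

\begin{proof}
Every value of $u^\circ$ is a multiple of a sum of $p$ signed basis vectors, and there are at most $(2m)^p$ such sums. Since $\MM_2$ is homogeneous of degree~2, \eqref{eq:mom2} holds for all these values with probability at least $1-(\delta/4)^p$. On this event,
\[
\tfrac13\,\E^\circ\nS{u^\circ}^2\le F(u)\le\E^\circ\nS{u^\circ}^2 .
\]
Now $u^\circ$ is an average of $p$ independent vectors with mean $u$, whose seminorms are at most $|u|_1$ by \eqref{eq:scale}. Hence $\nS u^2\le\E^\circ\nS{u^\circ}^2\le\nS u^2+|u|_1^2/p$.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:balance}}

For $q\in\R^m$, define the convex functions
\[
a_i(q)=\nS q^2-\langle q,e_i\rangle_\Sigma,\qquad
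h_i(q)=\nS q^2-2\langle q,e_i\rangle_\Sigma=\nS{e_i-q}^2-\Sigma_{ii}.
\]
If $q_i$ is row $i$ of $\Id_m-P$, then $h_i(q_i)=\var_i(P)-\Sigma_{ii}$. By \eqref{eq:scale}, $a_i(q)\ge\nS q^2-\nS q$, so that
\begin{equation}\label{eq:alow}
a_i(q)\ge-\tfrac14\qquad\text{and}\qquad a_i(q)\ge\tfrac12\bigl(\nS q^2-1\bigr).
\end{equation}

\begin{lemma}\label{lm:pyth}
For positive weights $v$, the rows $q_i$ of $Q=\Id_m-P_v$ satisfy
\[
\sum_iv_i\,a_i(q_i)=0\qquad\text{and}\qquad
\sum_iv_i|q_i|_1^2\le\min\{4\Lambda^2,m\}\,|v|_1 .
\]
\end{lemma}

\begin{proof}
The first sum equals $-\E\sum_iv_i(Q\xi)_i(P_v\xi)_i$. It vanishes because $P_v$ is orthogonal for the $v$--weighted inner product.

Next, $\sqrt{v_i}\,|q_i|_1$ is entry $i$ of $|\Id_m-\Pi_v|\sqrt v$. The spectral norm of $|\Id_m-\Pi_v|$ is at most $1+\Lambda\le2\Lambda$. It is also at most the Frobenius norm, which is $\sqrt{m-n}$.
\end{proof}

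\begin{lemma}\label{lm:balance}
Assume \eqref{eq:proxy} and $\beta:=7\Lambda^2/p\le1/4$. For every probability vector $w$, the rows $\bar q_i$ of $\textnormal{\textsc{Balance}}(w)$ satisfy
\[
\sum_iw_i\,a_i(\bar q_i)\le\beta\qquad\text{and}\qquad\max_i\nS{\bar q_i}^2\le6 .
\]
\end{lemma}

\begin{proof}
Consider round $r$. We have $|v^r|_1\le3$. By \eqref{eq:proxy} and \eqref{eq:alow},
\[
g_i^r\le a_i(q_i^r)+|q_i^r|_1^2/(2p).
\]
Expand the identity of Lemma~\ref{lm:pyth} according to $v^r=w+\lambda^r+\one/(pm)$. We use the last display on the terms carrying $\lambda^r$, and $a_i\ge-1/4$ on those carrying $\one/(pm)$. This gives
\begin{equation}\label{eq:round}
\sum_iw_i\,a_i(q_i^r)+\sum_i\lambda_i^rg_i^r
\le\frac1{4p}+\frac1{2p}\sum_i\lambda_i^r|q_i^r|_1^2
\le\frac1{4p}+\frac{6\Lambda^2}p ,
\end{equation}
where the second inequality follows from $\lambda^r\le v^r$ and Lemma~\ref{lm:pyth}.

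Since $v_i^r\ge1/(pm)$, that lemma also gives $|q_i^r|_1^2\le\Gamma$. As $0\le F(u)\le2|u|_1^2$, we get $|g_i^r|\le\Gamma$. The $\lambda_i^r$ are exponential weights over $m+1$ experts, with gains $g_1^r,\dots,g_m^r$ and $0$. For gains in $[-\Gamma,\Gamma]$, the average regret of these weights is at most $\log(m+1)/(\gamma R)+\gamma\Gamma^2/2$ \citep[Theorem~2.2]{cbl2006}. With our parameters this is at most $1/(4p)$. Thus, with $\bar g_i=\frac1R\sum_rg_i^r$,
\[
\frac1R\sum_r\sum_i\lambda_i^rg_i^r\ge\max\{0,\bar g_1,\dots,\bar g_m\}-\frac1{4p}.
\]
Averaging \eqref{eq:round} over $r$ and using the convexity of $a_i$, we obtain
\[
\sum_iw_i\,a_i(\bar q_i)+\max\{0,\bar g_1,\dots,\bar g_m\}\le\frac1{2p}+\frac{6\Lambda^2}p\le\beta .
\]
The first claim follows. Since $a_i\ge-1/4$, we also get $\bar g_i\le1/2$ for all $i$. By \eqref{eq:proxy} and convexity, $\bar g_i\ge\frac12\bigl(\frac13\nS{\bar q_i}^2-1\bigr)$, which gives the second claim.
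\end{proof}

\subsection{Analysis of the outer loop}

We prove a version that also serves for Theorem~\ref{th:general}. For $M\ge\sqrt6$, let
\[
\psi_i(q)=\begin{cases}h_i(q)+\frac14\nS q^2&\text{if }\nS q\le M,\\[2pt] M^2/4&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lm:outer}
Run the loop of Algorithm~\ref{alg:main} with $\eta=1/(28\kappa M^2)$. Let $Q_t$ be any fixed function of $w_t$ whose rows satisfy $\sum_iw_{t,i}\,a_i(q_{t,i})\le\beta$, where $\beta\ge0$. With probability at least $1-\delta/2$ over the third batch,
\[
\forall i\in[m],\qquad\frac1N\sum_{t=1}^N\psi_i(q_{t,i})\le2\beta+\frac{56\kappa M^2\ell}{N}.
\]
\end{lemma}

\begin{proof}
The function $\phi$ is positive and increasing. It satisfies $\phi(-x)=1/\phi(x)$ and $\phi(x)\le1+x+x_-^2$, where $x_\pm=\max\{\pm x,0\}$.

Fix $i$ and $q$, and let $z=q^\top\xi$ and $X=\frac32z^2-2z\xi_i$. Then
\[
\E X=2a_i(q)-\tfrac12\nS q^2=h_i(q)+\tfrac12\nS q^2 .
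\]
We claim that
\begin{equation}\label{eq:twosided}
\E\,\phi(\eta X)\le1+2\eta\,a_i(q)\qquad\text{and}\qquad\E\,\phi(-\eta X)\le1-\eta\,\psi_i(q).
\end{equation}
For the first bound, $X_-\le2|z\xi_i|$ and \eqref{eq:CS} give $\eta\,\E X_-^2\le4\eta\kappa\nS q^2\le\frac12\nS q^2$.

For the second bound, suppose first that $\nS q\le M$. By \eqref{eq:CS},
\[
\E X^2\le\kappa\nS q^2\bigl(\tfrac32M+2\bigr)^2\le7\kappa M^2\nS q^2 .
\]
Thus $\eta\,\E X^2\le\frac14\nS q^2$, and the bound follows. Suppose now that $\nS q>M$. We have
\[
X=\tfrac12z^2+(z-\xi_i)^2-\xi_i^2\ \ge\ X':=\frac{M^2z^2}{2\nS q^2}-\xi_i^2 ,
\]
with $\E X'\ge M^2/2-1$ and $\E (X'_+)^2\le\kappa M^4/4$. Since $M^2\ge6$,
\[
\E\,\phi(-\eta X)\le\E\,\phi(-\eta X')\le1-\eta\Bigl(\frac{M^2}2-1-\frac{M^2}{112}\Bigr)\le1-\eta\frac{M^2}4 .
\]
This proves \eqref{eq:twosided}.

The matrix $Q_t$ depends only on $\xi_1,\dots,\xi_{t-1}$, so \eqref{eq:twosided} applies conditionally at each round. Iterating its two bounds gives
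\[
\E\,|W_N|_1\le m\,e^{2\eta\beta N}
\qquad\text{and}\qquad
\E\Bigl[W_{N,i}^{-1}\exp\Bigl(\eta\sum_t\psi_i(q_{t,i})\Bigr)\Bigr]\le1 .
\]
By Markov's inequality and a union bound, with probability at least $1-\delta/2$, for all $i$,
\[
\exp\Bigl(\eta\sum_t\psi_i(q_{t,i})\Bigr)\le\frac{4m}\delta\,W_{N,i}\le\Bigl(\frac{4m}\delta\Bigr)^2e^{2\eta\beta N}.
\]
It remains to take logarithms and divide by $\eta N$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\textbf{The case $K=1$, $G_1=\Id_m$.} Since $m\ge3$, we have $\ell\le3\log(m/\delta)$. If $c_1$ is large enough, the condition $\eps\le1$ implies $p\ge28\Lambda^2$. As $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we then also have $N\ge T/12$ and $p\ge N/(544\kappa\ell)$.

Take $M^2=6$, which gives the step size of Algorithm~\ref{alg:main}. With probability at least $1-\delta$, we have \eqref{eq:scale}, \eqref{eq:proxy}, and the conclusion of Lemma~\ref{lm:outer} with $\beta=7\Lambda^2/p$. By Lemma~\ref{lm:balance}, all rows satisfy $\nS{q_{t,i}}\le M$, so that $\psi_i(q_{t,i})\ge h_i(q_{t,i})$. The convexity of $h_i$ and \eqref{eq:scale} yield
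\[
\frac{\var_i(\wh P)}{\Sigma_{ii}}-1
=\frac1{\Sigma_{ii}}\,h_i\Bigl(\frac1N\sum_tq_{t,i}\Bigr)
\le\frac{42\Lambda^2}p+\frac{1008\,\kappa\ell}N\le\eps
\]
for $c_1$ large enough. The output is an average of projections, hence a projection.

\textbf{Several benchmarks.} The vectors $\mathbf G\xi$ satisfy \eqref{eq:mom} with the matrix $\mathbf G\Sigma\mathbf G^\top$. Its diagonal is positive, because $\Sigma$ is positive definite and $G_kH=H$ has no null row. Lemma~\ref{lm:repeat} below gives $\Lambda(\mathbf H)=\Lambda(H)$. The first case therefore applies in dimension $mK$.

Write $\mathbf P=\mathbf HY$ with $Y\mathbf H=\Id_n$. Each of the $K$ blocks of $\mathbf{PG}$ equals $\wh P=HY\mathbf G$, and $\wh PH=HY\mathbf H=H$. So $\wh P$ is a projection. The guarantee for row $i$ of block $k$ reads $\var_i(\wh P)\le(1+\eps)\var_i(G_k)$.

\textbf{Lengths.} The calibration residuals are independent of $\wh P$, so Lemma~\ref{lm:length} applies conditionally on $\wh P$. \qed

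\subsection{Proof of Corollary~\ref{cor:sparse}}

Form $N'=\lfloor T/4\rfloor$ differences from one half of the estimation set. For each set $U$ of $r$ constraints, regress every $\xi_i$ on $(A\xi)_U$ by least squares. This gives a matrix $G_U=\Id_m-\wh B_UA$ with $G_UH=H$. There are at most $(em/r)^r$ such matrices.

Let $U_i$ be a set attaining $V_i(r)$. By the standard theory of Gaussian regression, $\var_i(G_{U_i})/V_i(r)-1$ is distributed as a ratio $\chi^2_r/\chi^2_{N'-r+1}$. We use the tail bounds $\mathbb P(\chi^2_r>2r+3x)\le e^{-x}$ and $\mathbb P(\chi^2_d<d/2)\le e^{-d/16}$, with $x=\log(4m/\delta)$. For $c_2$ large enough, they show that all $m$ ratios are at most $\eps/3$ with probability at least $1-\delta/2$.

Apply Theorem~\ref{th:main} to the other half of the estimation set, with the benchmarks $G_U$ and the confidence parameter $\delta/2$. By Proposition~\ref{pr:loc}(i), this costs a further factor of at most $1+\eps/3$. Finally, $(1+\eps/3)^2\le1+\eps$. \qed

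\section{Bounds on the localization constant (Proposition~\ref{pr:loc})}\label{app:loc}

We have $\op{|\Pi_w|}\ge\op{\Pi_w}=1$. The general upper bounds hold because $\Pi_w$ and $\Id_m-\Pi_w$ have Frobenius norms $\sqrt n$ and $\sqrt{m-n}$.

\begin{lemma}\label{lm:repeat}
Repeating rows of $H$ does not change $\Lambda(H)$.
\end{lemma}

\begin{proof}
Give the copies of row $i$ the weights $w_{ik}$, and let $w_i=\sum_kw_{ik}$. Let $J$ be the matrix whose row $(i,k)$ is $\sqrt{w_{ik}/w_i}\,e_i^\top$. Then $J^\top J=\Id_m$, and the Euclidean projection associated with the enlarged matrix is $J\Pi_wJ^\top$. Its absolute value is $J|\Pi_w|J^\top$, which has the same norm as $|\Pi_w|$.
\end{proof}

\subsection{Tree-like hierarchies}

Order the nodes by inclusion, placing the smaller index lower in case of equality. This gives a forest with leaves $1,\dots,n$. A vector is coherent if and only if its value at each inner node is the sum of its values at the children. Let $\cT_k$ consist of $k$ and its descendants. Two nodes are \emph{comparable} if one lies in the subtree of the other. Fix $w$ and write $\Pi=\Pi_w$.

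\textbf{Step 1: optimal splitting.} Minimize $\sum_{j\in\cT_k}w_jy_j^2$ under the summation constraints within $\cT_k$, for a given value $y_k$. By homogeneity, the minimum is $R_ky_k^2$ for some $R_k>0$. The minimizer therefore splits $y_k$ among the children $c$ of $k$ in proportion to $1/R_c$, and so on downwards.

Let $\mu$ be the positive vector obtained by splitting in this way the value $1$ from each root. On any subtree $\cT_k$, the minimizer is then
\begin{equation}\label{eq:split}
y_j=y_k\,\mu_j/\mu_k\qquad(j\in\cT_k).
\end{equation}
Set $\nu_j=w_j\mu_j^2$, and view $\nu$ as a measure on $[m]$.

\textbf{Step 2: comparable nodes.} Fix $i$ and let $y=P_we_i$, so that $\Pi_{ji}=\sqrt{w_j/w_i}\,y_j$. The vector $y$ minimizes the weighted distance to $e_i$ among coherent vectors. It therefore satisfies \eqref{eq:split} if $k=i$ or if $k$ is not comparable with $i$. By orthogonality,
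\[
w_iy_i=\sum_jw_jy_j^2\ge\sum_{j\in\cT_i}w_jy_j^2=y_i^2\,\nu(\cT_i)/\mu_i^2 .
\]
Hence $0\le y_i\le\nu_i/\nu(\cT_i)$, and
\begin{equation}\label{eq:comp}
0\le\Pi_{ji}=y_i\sqrt{\nu_j/\nu_i}\le\frac{\sqrt{\nu_i\nu_j}}{\nu(\cT_i)}\qquad(j\in\cT_i).
\end{equation}
Since $\Pi$ is symmetric, all its entries between comparable nodes are non-negative.

\textbf{Step 3: incomparable nodes.} Let $j$ be incomparable with $i$. Among $j$ and its ancestors, let $k$ be the highest node that is not an ancestor of $i$. Then $k$ is incomparable with $i$. Choose a leaf $l\in\cT_k$. Column $l$ of $H$ is the indicator of the path from $l$ to its root, and this path avoids $i$. The weighted orthogonality of $e_i-y$ to this column says that the numbers $w_ay_a$ sum to zero along the path.

The nodes $a$ strictly above $k$ are ancestors of $i$, so $y_a\ge0$ by Step~2. By \eqref{eq:split}, the other terms are positive multiples of $y_k$. Thus $y_k\le0$, whence $y_j\le0$ and $\Pi_{ji}\le0$.

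\textbf{Step 4: a maximal inequality.} The matrix $|\Pi|$ is symmetric with non-negative entries, so it suffices to bound $x^\top|\Pi|x$ for $x\ge0$. Let $f_j=x_j/\sqrt{\nu_j}$, and let $\bar f_i$ be the $\nu$--average of $f$ over $\cT_i$. The signs found above, the inequality $x^\top\Pi x\ge0$, and \eqref{eq:comp} give
\[
x^\top|\Pi|x=2\sum_{i,j\text{ comparable}}\Pi_{ij}x_ix_j-x^\top\Pi x
\le4\sum_i\sum_{j\in\cT_i}\frac{\sqrt{\nu_i\nu_j}}{\nu(\cT_i)}x_ix_j
=4\sum_i\nu_if_i\bar f_i .
\]
Partition $[m]$ into the subtrees rooted at depth $d$ and the singletons of smaller depth. These partitions become finer as $d$ grows, so they define a filtration $(\mathcal F_d)$ for the normalized measure $\nu$. If $i$ has depth $d$, then $\bar f_i$ is the value at $i$ of $\E_\nu[f\,|\,\mathcal F_d]$. Doob's $L^2$ maximal inequality yields $\sum_i\nu_i\bar f_i^2\le4\sum_i\nu_if_i^2$. By the Cauchy--Schwarz inequality,
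\[
x^\top|\Pi|x\le8\sum_i\nu_if_i^2=8\sum_ix_i^2 .
\]
This proves part~(i). \qed

\subsection{Crossed and temporal hierarchies}

We use Theorem~1.5 of \citet{schild2018}. Let $E$ be the signed edge--vertex incidence matrix of a connected graph with $V$ vertices, and give the edges positive conductances $c$. The theorem states that the Euclidean projection $\Pi$ onto $\Img(\diag(c)^{1/2}E)$ satisfies $\op{|\Pi|}=O(\log^2V)$. Parallel edges are covered by the argument of Lemma~\ref{lm:repeat}, and loops contribute null rows.

If the rows of $H$ are intervals $\{a+1,\dots,b\}$, take the vertices $0,\dots,n$ and one edge $(a,b)$ per row. Then $\Img(H)=\Img(E)$, and the theorem applies to $\Pi_w$ with $c=w$.

For two laminar families, take one vertex per aggregated node and one extra vertex, which serves as the top of both families. Each node of the hierarchy gives one edge:
\begin{itemize}
\item an aggregated node of the first family gives an edge from its parent in that family to itself;
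\item an aggregated node of the second family gives an edge from itself to its parent in that family;
\item a leaf gives an edge from the lowest vertex above it in the first family to the lowest vertex above it in the second.
\end{itemize}
Coherence is then conservation of flow, that is, $\Img(H)=\ker(E^\top)$. The theorem applies to $\Id_m-\Pi_w$ with $c_i=1/w_i$, and $\op{|\Pi_w|}\le1+\op{|\Id_m-\Pi_w|}$.

Both graphs have at most $m$ vertices, which proves part~(ii). \qed

\section{Proof of the lower bound (Theorem~\ref{th:lower})}\label{app:lower}

In the construction, about half of the leaves should be corrected and the others should be left alone. The total can only be protected by correcting many leaves. A short sample cannot select that many without a mistake.

\textbf{The laws.} Let row $m$ be the row of ones, and let $\tau^2=\frac14\min\{1,\log n/T\}$. Let $g,u_1,\dots,u_{m-1}$ be independent standard Gaussians. For $\omega\in\{0,1\}^n$, define a residual $s$ by
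\[
s_i=u_i+\tau\omega_ig\quad(i\le n),\qquad
s_i=(Hs_{1:n})_i+u_i\quad(n<i<m),\qquad
s_m=\sum_{j\le n}s_j-\frac{n\tau}2\,g .
\]
The incoherence $s-Hs_{1:n}$ determines $g,u_{n+1},\dots,u_{m-1}$, by a map that does not depend on $\omega$. The linear map $(u,g)\mapsto s$ is thus invertible, and $\Sigma$ is positive definite.

\textbf{What a good projection must do.} For a projection $P$, we have $(\Id_m-P)s=(\Id_m-P)(s-Hs_{1:n})$. So there are numbers $b_i$, depending on $P$ but not on $\omega$, such that for $i\le n$ the variable $(Ps)_i$ equals $s_i-b_ig$ plus a combination of $u_{n+1},\dots,u_{m-1}$. Moreover, $(Ps)_m=\sum_{i\le n}(Ps)_i$. Hence
\[
\frac{\var_i(P)}{\Sigma_{ii}}\ge\frac{1+(\tau\omega_i-b_i)^2}{1+\tau^2\omega_i}\quad(i\le n),
\qquad
\frac{\var_m(P)}{\Sigma_{mm}}\ge\frac{n+\bigl(\tau|\omega|_1-\sum_ib_i\bigr)^2}{n+\tau^2\bigl(|\omega|_1-n/2\bigr)^2}.
\]
Call $P$ \emph{good} if all $m$ ratios are at most $1+\tau^2/64$. Call $\omega$ \emph{typical} if $\bigl||\omega|_1-n/2\bigr|\le2\sqrt n$.

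Suppose that $P$ is good, $\omega$ is typical, and $n\ge400$. The first inequality gives $|b_i|\le\tau/8$ if $\omega_i=0$, and $b_i\le3\tau$ if $\omega_i=1$. The second gives $(\tau|\omega|_1-\sum_ib_i)^2\le9n\tau^2$, so that
\[
\sum_ib_i\ge\tau\bigl(n/2-5\sqrt n\bigr)\ge n\tau/4 .
\]
Consequently, the set $U=\{i\le n:b_i>\tau/8\}$ satisfies
\begin{equation}\label{eq:U}
|U|\ge n/24\qquad\text{and}\qquad\omega_i=1\ \text{ for all }i\in U .
\end{equation}

\textbf{No rule can find such a set.} Draw $\omega$ uniformly. By Chebyshev's inequality, it is typical with probability at least $15/16$. Given the $T$ residuals, the $\omega_i$ are independent, and $\omega_i=0$ has probability $1/(1+L_i)$, where
\[
L_i=\exp\sum_{t=1}^T\bigl(\tau g_ts_{t,i}-\tau^2g_t^2/2\bigr).
\]
The mean of $L_i$ is $1$ given $\omega_i=0$. Given $\omega_i=1$, it is $(1-2\tau^2)^{-T/2}\le e^{2\tau^2T}\le\sqrt n$. By Markov's inequality, $\sum_i(1+L_i)\le9n^{3/2}$ with probability at least $7/8$.

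On this event, the Cauchy--Schwarz inequality shows that every set $U$ with $|U|\ge n/24$ satisfies
\[
\sum_{i\in U}\frac1{1+L_i}\ge\frac{|U|^2}{9n^{3/2}}\ge\frac{\sqrt n}{5184}.
\]
The set $U$ associated with $\wh P$ depends only on the residuals and on the randomization of the rule. On the same event, the posterior probability of \eqref{eq:U} is thus at most $e^{-\sqrt n/5184}$. Altogether,
\[
\mathbb P\bigl(\wh P\text{ is good}\bigr)\le\frac1{16}+\frac18+e^{-\sqrt n/5184}\le\frac12
\]
for $n\ge c_3$. This bound holds on average over $\omega$, hence for some fixed $\omega$. \qed

\section{Proof of the result for arbitrary structural matrices (Theorem~\ref{th:general})}\label{app:general}

\textbf{The variant.} Let $J=\lceil320/(\eps^2\delta)\rceil$ and $M^2=40J/\delta$. Run Algorithm~\ref{alg:main} with $\eta=1/(28\kappa M^2)$ and $Q_t=\Id_m-P_{w_t}$, without calling Algorithm~\ref{alg:balance}. In the last line, replace the average over all rounds by an average over $J$ rounds drawn independently and uniformly from $[N]$.

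\textbf{Analysis.} By Lemma~\ref{lm:pyth}, Lemma~\ref{lm:outer} applies with $\beta=0$. For $c_4$ large enough, we have $p\ge1$ and $56\kappa M^2\ell/N\le\eps/4$. With probability at least $1-5\delta/8$, both \eqref{eq:scale} and the conclusion of Lemma~\ref{lm:outer} hold. We condition on such a sample and fix a node $i$.

Call round $t$ \emph{large} if $\nS{q_{t,i}}>M$, and let $\pi$ be the proportion of large rounds. Let $q'_t=0$ on large rounds and $q'_t=q_{t,i}$ otherwise. Since $h_i(0)=0$,
\[
\frac1N\sum_th_i(q'_t)+\frac1{4N}\sum_t\nS{q'_t}^2+\frac{\pi M^2}4\le\frac\eps4 .
\]
The function $h_i$ is convex and at least $-1$. With $\bar q=\frac1N\sum_tq'_t$, we deduce that
\[
h_i(\bar q)\le\frac\eps4,\qquad\frac1N\sum_t\nS{q'_t}^2\le5,\qquad\pi\le\frac5{M^2}.
\]
The probability of drawing some large round is at most $5J/M^2=\delta/8$. The average of the $J$ drawn vectors $q'_t$ is at mean squared distance at most $5/J$ from $\bar q$. By Markov's inequality, it is within $\eps/4$ of $\bar q$, except with probability $80/(J\eps^2)\le\delta/4$.

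Outside all these exceptional events, whose total probability is at most $\delta$, the triangle inequality and \eqref{eq:scale} give
\[
\sqrt{\frac{\var_i(\wh P)}{\Sigma_{ii}}}\le\sqrt{1+\frac{3\eps}4}+\frac{\sqrt3\,\eps}4\le1+\eps .
\]
The statement on lengths follows from Lemma~\ref{lm:length}. \qed

\end{document}
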